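\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}

\title{Exact contraction rates for empirical and hierarchical Bayes procedures in inverse problems for the white noise model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the contraction rates of empirical and hierarchical Bayes posteriors that learn the regularity of a Gaussian prior in a linear inverse problem. Over Sobolev balls we find the rate, up to constants, for every decreasing sequence of singular values. It equals the minimax rate, without a logarithmic factor, if and only if the singular values satisfy an explicit condition, which holds for polynomial and for exponential decay. Replacing the maximizer of the marginal likelihood by its first stationary point gives the minimax rate without this condition. Over analytic balls, in the mildly ill-posed case, we find the contraction radius including its constant. It is smaller than the known bound, but exceeds the minimax rate by more than any power of $\log n$.
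\end{abstract}

\section{Introduction}

A Gaussian prior regularizes an inverse problem, and the decay of its variances sets the amount of regularization. The right decay depends on the unknown smoothness of the solution \cite{KVZ}. It is therefore usually learned from the data, by maximizing a marginal likelihood or by means of a hyperprior. In this paper we ask exactly what these two devices cost in the rate of convergence.

After a singular value decomposition, a linear inverse problem in white noise takes the form
\begin{equation}\label{eq:model}
Y_i=\kappa_i\mu_i+n^{-1/2}Z_i,\qquad i=1,2,\ldots,
\end{equation}
with unknown $\mu\in\ell_2$, known $\kappa_i$, and independent $N(0,1)$ errors $Z_i$. Our only standing assumption on the operator is that, for some $C\ge1$,
\begin{equation}\label{eq:kappa}
C^{-1}k_i\le\kappa_i\le Ck_i,\qquad\text{where } 1=k_1\ge k_2\ge\cdots>0 .
\end{equation}
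The mildly ill-posed case is $k_i=i^{-p}$, $p\ge 0$. There the minimax rate is $n^{-\beta/(1+2\beta+2p)}$ over Sobolev balls of order $\beta$, and $n^{-1/2}(\log n)^{1/2+p}$ over analytic balls \cite{Cav}.

Knapik, Szab\'o, van der Vaart and van Zanten \cite{KSVZ} treated this case for priors with variances $i^{-1-2\alpha}$. They showed that the empirical and the hierarchical Bayes choice of $\alpha$ both give contraction at $M_nL_n$ times the minimax rate, for any $M_n\to\infty$, where
\begin{equation}\label{eq:old}
L_n=(\log n)^2(\log\log n)^{1/2},\qquad
L_n=(\log n)^{(1/2+p)\sqrt{\log n}/2+1-p}(\log\log n)^{1/2}
\end{equation}
over Sobolev and analytic balls, respectively.

The first factor has since been removed in special situations. For the direct problem this was done by Rousseau and Szab\'o \cite{RS}; see also \cite{AS}. For the mildly ill-posed problem with $\alpha$ restricted to a bounded interval, Szab\'o, van der Vaart and van Zanten \cite{SVZ} proved that inflated empirical Bayes credible balls have minimax size and cover truths with ``polished tails''. Rates without logarithmic loss are also known for other priors, namely hierarchical sieve priors \cite{JSS} and, up to a maximal smoothness, Gaussian scale mixtures \cite{GVY}. For exponentially decreasing $\kappa_i$, suitable priors without a data-driven hyperparameter are minimax over Sobolev balls \cite{ASZ,KS,KVZheat,Ray}. Adaptive results for non-diagonal and for nonlinear problems, with some loss in the rate, are given in \cite{JPG} and \cite{GS}. To our knowledge the exact rates of the procedures of \cite{KSVZ} in ill-posed problems have not been found on either scale.

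We obtain three results.
\begin{enumerate}
\item For every operator satisfying \eqref{eq:kappa} we give matching upper and lower bounds over Sobolev balls of every order. In the setting of \cite{KSVZ}, and equally in severely ill-posed problems, $M_nL_n$ can be replaced by a constant. We characterize the operators for which this is so. For the others the loss is at most $(\log n)^{\beta/(1+2\beta)}$, and this bound is attained.
\item If $\alpha$ is estimated by the smallest root of the likelihood equation, the posterior attains the minimax Sobolev rate for every operator satisfying \eqref{eq:kappa}.
\item Over analytic balls, with $k_i=i^{-p}$, we find the contraction radius up to a factor $1+o(1)$. The correct loss $L_n$ satisfies $\log L_n\sim(\frac12+p)(\frac12\log n\log\log n)^{1/2}$.
\end{enumerate}

To exclude small values of $\alpha$ we study the sign of the score, as is done in \cite{KSVZ}. Unlike that paper, we do not control the bias through an upper bound for $\alpha$. Instead we show, by a deterministic inequality, that a large $\alpha$ with a high likelihood cannot change the leading coordinates of the posterior mean by much. The inequality is in the norm of the direct problem, and is transferred to the $\ell_2$-norm by a frequency cut-off, a device familiar from \cite{KS,Ray}.

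Section~\ref{sec:main} contains the results and Section~\ref{sec:ex} examples. The proofs occupy Sections~\ref{sec:NK}--\ref{sec:an}, and rely on two elementary lemmas placed in Section~\ref{sec:aux}.

\subsection{Notation}
We write $\|\mu\|^2=\sum\mu_i^2$, $\|\mu\|_\beta^2=\sum i^{2\beta}\mu_i^2$ and $\|\mu\|_{A^\gamma}^2=\sum e^{2\gamma i}\mu_i^2$, and abbreviate $b=1+2\beta$. Expectation under the true parameter $\mu_0$ is $\E_0$. The symbols $\lesssim$ and $\asymp$ denote one- and two-sided bounds for large $n$, with constants free of $n$, $\mu_0$ and the running variables. By $a_n\sim a_n'$ we mean $a_n/a_n'\to1$. ``With high probability'' means with probability tending to one, uniformly over the $\mu_0$ under consideration.

\section{Main results}\label{sec:main}

\subsection{Description of the procedures}

The prior $\Pi_\alpha=\bigotimes_i N(0,i^{-1-2\alpha})$ leads to the posterior
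\[
\Pi_\alpha(\,\cdot\mid Y)=\bigotimes_{i=1}^\infty
N\Bigl(\frac{n\kappa_iY_i}{i^{1+2\alpha}+n\kappa_i^2},\frac1{i^{1+2\alpha}+n\kappa_i^2}\Bigr)
\]
and to the marginal log-likelihood
\[
\ell_n(\alpha)=\frac12\sum_{i=1}^\infty\Bigl(\frac{n^2\kappa_i^2Y_i^2}{i^{1+2\alpha}+n\kappa_i^2}
-\log\bigl(1+n\kappa_i^2i^{-1-2\alpha}\bigr)\Bigr).
\]
We consider three procedures, of which the first two are those of \cite{KSVZ}.

The \emph{empirical Bayes posterior} is $\Pi_{\hat\alpha_n}(\,\cdot\mid Y)$, where $\hat\alpha_n$ is a measurable maximizer of $\ell_n$ over $[0,\log n]$. The \emph{hierarchical Bayes posterior} is the posterior for the prior $\int_0^\infty\Pi_\alpha\lambda(\alpha)\,d\alpha$. Throughout, the probability density $\lambda$ satisfies the following condition, which is weaker than the one in \cite{KSVZ}.

\begin{assumption}\label{ass}
For each $c_1>0$ there is $c_2>0$ such that $\lambda(\alpha)\ge e^{-c_2\alpha}$ for all $\alpha\ge c_1$.
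\end{assumption}

The \emph{first-root posterior} is $\Pi_{\tilde\alpha_n}(\,\cdot\mid Y)$, where
\[
\tilde\alpha_n=\inf\{\alpha>0:\ell_n'(\alpha)\le0\}\wedge\log n .
\]
Thus $\alpha$ is increased until the likelihood stops increasing. Like Lepski's method \cite{Lep}, this rule starts from undersmoothing and halts at the first evidence of bias. We write $\Pi_n(\,\cdot\mid Y)$ for whichever of the three posteriors is under discussion.

\subsection{Adaptation and contraction rates over Sobolev balls}

The rates are described by two dimensions. Put $G_i=\sum_{l=1}^i\log(k_l/k_i)$ and
\begin{equation}\label{eq:NK}
N_n=\max\{i: i^{1+2\beta}\le nk_i^2\},\qquad
K_n=\max\{i:(i+G_i)\,i^{2\beta}\le nk_i^2\}.
\end{equation}
Since $G_i$ is nondecreasing, both sets are initial segments of the positive integers. Moreover $K_n\le N_n$ and $K_n\to\infty$.

\begin{lemma}\label{lem:NK}
Let $\beta,R>0$.
\begin{enumerate}
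\item[(i)] The minimax risk for squared $\ell_2$-loss over $\{\|\mu_0\|_\beta\le R\}$ is of the order $N_n^{-2\beta}$.
\item[(ii)] $K_n\asymp N_n$ if and only if there is a positive integer $A$ such that
\begin{equation}\label{eq:cond}
G_i\le A\,i\,(k_i/k_{Ai})^2\qquad\text{for all } i .
\end{equation}
\item[(iii)] Condition \eqref{eq:cond} holds if $\log k_i$ is a concave function of $\log i$.
\item[(iv)] In all cases $N_n\lesssim K_n(\log n)^{1/(1+2\beta)}$.
\end{enumerate}
\end{lemma}

Our main theorem states that the exact rate of the two standard procedures is $K_n^{-\beta}$.

\begin{theorem}\label{thm:sob}
Assume \eqref{eq:kappa}, and let $\Pi_n$ be the empirical or the hierarchical Bayes posterior. For all $\beta,R>0$ there is a constant $M$, depending only on $\beta$, $R$ and $C$, such that
\begin{align}
\sup_{\|\mu_0\|_\beta\le R}\E_0\Pi_n\bigl(\|\mu-\mu_0\|\ge MK_n^{-\beta}\mid Y\bigr)&\to0,\label{eq:up}\\
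\sup_{\|\mu_0\|_\beta\le R}\E_0\Pi_n\bigl(\|\mu-\mu_0\|\ge M^{-1}K_n^{-\beta}\mid Y\bigr)&\to1.\label{eq:low}
\end{align}
Consequently these posteriors contract at the minimax rate if and only if \eqref{eq:cond} holds. In particular, if $k_i=i^{-p}$, their rate is exactly $n^{-\beta/(1+2\beta+2p)}$.
\end{theorem}

Condition \eqref{eq:cond} does not involve $\beta$. For a given operator the procedures are therefore minimax for every Sobolev regularity or for none. The third procedure does not need the condition.

\begin{theorem}\label{thm:root}
Assume \eqref{eq:kappa}. For all $\beta,R>0$ there is a constant $M$, depending only on $\beta$, $R$ and $C$, such that
\[
\sup_{\|\mu_0\|_\beta\le R}\E_0\Pi_{\tilde\alpha_n}\bigl(\|\mu-\mu_0\|\ge MN_n^{-\beta}\mid Y\bigr)\to0 .
\]
\end{theorem}

\subsection{The contraction radius over analytic balls}

Now let $k_i=i^{-p}$, and fix $\gamma,R>0$. For large $n$ the equation
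\begin{equation}\label{eq:tau}
R^2\Bigl(\frac{\tau}{2e\gamma}\Bigr)^{\tau}=\tau\,n^{1/(\tau+2p)}
\end{equation}
has a unique solution $\tau_n>1\vee2e\gamma$, because the ratio of its two sides is increasing on that range. Define
\[
J_n=n^{1/(\tau_n+2p)},\qquad r_n^2=\frac2n\sum_{i\le J_n}\kappa_i^{-2}.
\]

\begin{theorem}\label{thm:an}
Assume \eqref{eq:kappa} with $k_i=i^{-p}$, $p\ge0$, and let $\Pi_n$ be any of the three posteriors. For every $\eps>0$,
\begin{align*}
\sup_{\|\mu_0\|_{A^\gamma}\le R}\E_0\Pi_n\bigl(\|\mu-\mu_0\|\ge(1+\eps)r_n\mid Y\bigr)&\to0,\\
\sup_{\|\mu_0\|_{A^\gamma}\le R}\E_0\Pi_n\bigl(\|\mu-\mu_0\|\ge(1-\eps)r_n\mid Y\bigr)&\to1 .
\end{align*}
For all $\gamma$ and $R$ the radius satisfies
\begin{equation}\label{eq:rn}
r_n=n^{-1/2}\exp\Bigl\{\bigl(\tfrac12+p+o(1)\bigr)\sqrt{\tfrac12\log n\,\log\log n}\Bigr\}.
\end{equation}
Moreover, $\E_0\Pi_n(\|\mu-\mu_0\|\ge r_n/2\mid Y)\to1$ for the fixed truth $\mu_{0,i}=Re^{-\gamma i}$.
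\end{theorem}

The logarithm of the second factor in \eqref{eq:old} is of the order $\sqrt{\log n}\,\log\log n$, so \eqref{eq:rn} improves the order of the exponent. It also shows that the loss cannot be reduced to a power of $\log n$, even for a single analytic truth.

\section{Examples}\label{sec:ex}

\emph{Mildly and severely ill-posed problems.} Let $k_i=i^{-p}\exp\{-c(i^q-1)\}$, with $p,c\ge0$ and $q>0$. Then $\log k_i$ is concave in $\log i$, so all three procedures are minimax over every Sobolev ball. For $c=0$ the rate is $n^{-\beta/(1+2\beta+2p)}$. For $c>0$ it is $(\log n)^{-\beta/q}$; the case $q=2$ includes the backward heat equation.

\emph{An operator with a logarithmic loss.} Let $k_1=1$ and $k_i=2^{-2^l}$ for $2^{2^l}\le i<2^{2^{l+1}}$, $l\ge0$. For $j=2^{2^l}$ we have $k_j=1/j$ and $G_j\asymp j\log j$. Take $n=\lfloor G_jj^{2\beta+2}\rfloor$, so that $\log n\asymp\log j$ and $K_n<j$. The integer $i=\lfloor(n/j^2)^{1/b}\rfloor\asymp j(\log j)^{1/b}$ is below $j^2$ for large $l$. Hence $k_i\ge1/j$ and $N_n\ge i$. Along these $n$ the bound in Lemma~\ref{lem:NK}(iv) is attained, and the empirical and hierarchical Bayes posteriors lose exactly a factor $(\log n)^{\beta/(1+2\beta)}$. This happens although $i^{-1}\le k_i\le i^{-1/2}$ for all $i$.

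The reason is that the coordinates below $j$ are observed far more accurately than the $j$th. If they vanish, a very large $\alpha$ gains at least a multiple of $G_j$ in log-likelihood, which outweighs a clearly visible signal in coordinate $j$. The first-root rule is not affected by such a distant maximum.

\section{Proof of Lemma~\ref{lem:NK}}\label{sec:NK}

From now on we write $N=N_n$ and $K=K_n$.

(i). The estimator $(Y_i/\kappa_i)1_{i\le N}$ has risk at most $C^2N/(nk_N^2)+R^2N^{-2\beta}\lesssim N^{-2\beta}$. For the lower bound let $\mu_i=\pm2^{-\beta}RN^{-b/2}$ with independent fair signs for $N<i\le2N$, and $\mu_i=0$ otherwise. Then $\|\mu\|_\beta\le R$, and $n\kappa_i^2\mu_i^2$ is bounded, because $nk_{N+1}^2<(N+1)^b$. Each of these $N$ coordinates therefore has Bayes risk at least a multiple of $N^{-b}$.

(ii). Under \eqref{eq:cond}, the integer $i=\lfloor N/(A+1)\rfloor$ satisfies
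\[
(i+G_i)i^{2\beta}\le(A+1)i^b(k_i/k_{Ai})^2\le N^b(k_i/k_N)^2\le nk_i^2,
\]
so $K\ge i$. Suppose that \eqref{eq:cond} fails for all $A$, and let $a$ be a positive integer. Taking $A\ge2a^b$, we find $i$ with $G_i>2a^bi(k_i/k_{ai})^2$. For $n=\lceil(ai)^b/k_{ai}^2\rceil$ we have $N\ge ai$. On the other hand $nk_i^2\le2(ai)^b(k_i/k_{ai})^2<G_ii^{2\beta}$, so $K<i$. Hence $N_n/K_n$ is unbounded.

(iii). Concavity gives $\log(k_l/k_i)\le\log(i/l)\log_2(k_i/k_{2i})$ for $l\le i$. As $\sum_{l\le i}\log(i/l)\le i$, condition \eqref{eq:cond} holds with $A=2$.

(iv). For $i\le N$ we have $k_i^2\ge1/n$, whence $G_i\le\frac12i\log n$. So $i\le K$ whenever $i^b(1+\frac12\log n)\le N^b$.

\section{Behaviour of the hyperparameter}\label{sec:hyper}

This section treats the three procedures simultaneously, under \eqref{eq:kappa}.

\subsection{A reparametrization}

Put $t=1+2\alpha$, $\sigma_i^2=1/(n\kappa_i^2)$, $\theta_i=\mu_{0,i}/\sigma_i$ and $X_i=\sqrt nY_i=\theta_i+Z_i$. Define
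\[
v_i(t)=n\kappa_i^2i^{-t},\qquad w_i=\frac{v_i}{1+v_i},\qquad g_i=-w_i'=w_i(1-w_i)\log i .
\]
Note that $\sigma_i^2w_i(t)\le\sigma_i^2\wedge i^{-t}$. The effective dimension at $t$ is
\[
m(t)=\max\{i:i^t\le nk_i^2\},
\]
so that $m(b)=N$. If $m(t)\ge2$, then $2^t\le n$ and hence $t<2\log n$. For $t>1$ let
\[
P=\sum_{i\ge2}\log(1+v_i),\qquad W=\sum_{i\ge2}w_i,\qquad D=P-W=\sum_{i\ge2}\phi(v_i),
\]
where $\phi(v)=\log(1+v)-v/(1+v)$ is positive and increasing. Up to a term free of $t$, the function $2\ell_n(\alpha)$ equals
\begin{equation}\label{eq:F}
F(t)=\sum_{i\ge2}w_i(t)X_i^2-P(t).
\end{equation}
Almost surely this series and its termwise derivatives converge locally uniformly on $(1,\infty)$, and
\begin{equation}\label{eq:score}
F'=\sum_iw_i\log i-\sum_ig_iX_i^2=V-U-\xi,
\end{equation}
where
\[
V=\sum_iw_i^2\log i,\qquad U=\sum_ig_i\theta_i^2=\sum_iw_i^2\,i^t\mu_{0,i}^2\log i,\qquad
\xi=\sum_ig_i(Z_i^2-1+2\theta_iZ_i).
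\]
The functions $w_i,m,P,W,D,V$ are nonincreasing in $t$.

At $t=1$ we read $F$ as the series $\sum_{i\ge2}\{w_i(X_i^2-1)-\phi(v_i)\}$. Since $v_i\le C^2n/i$, this converges, $F(t)\to F(1)$ in mean square as $t\downarrow1$, and $\E_0\int_1^2|F'|<\infty$ by \eqref{eq:score}. Thus $F$ is almost surely continuous on $[1,\infty)$.

According to the procedure, let $T$ be $1+2\hat\alpha_n$, a draw from the posterior of $1+2\alpha$, or $1+2\tilde\alpha_n$. Let $Z_i'$ be independent $N(0,1)$ variables, independent of $(Y,T)$. A draw $\mu$ from $\Pi_n(\,\cdot\mid Y)$ is given by
\begin{equation}\label{eq:dec}
\mu_i-\mu_{0,i}=-(1-w_i(T))\mu_{0,i}+\zeta_i(T),\qquad
\zeta_i=\sigma_i\bigl(w_iZ_i+\sqrt{w_i}\,Z_i'\bigr).
\end{equation}
With $\Pr$ the joint law, $\E_0\Pi_n(\,\cdot\mid Y)=\Pr(\mu\in\cdot\,)$. The first term in \eqref{eq:dec} has squared norm $B(T)$, for the nondecreasing function
\[
B(t)=\sum_i(1-w_i(t))^2\mu_{0,i}^2 .
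\]

Fix $b_0>1$, and let $I\subset[b_0,1+2\log n]$ be a closed interval with length $|I|$ and right endpoint $u$. For the empirical and hierarchical procedures and every $x>0$,
\begin{equation}\label{eq:principle}
\Pr\Bigl(F(T)\le\min_IF-x\Bigm|Y\Bigr)\le2|I|^{-1}e^{cu-x/2},
\end{equation}
where $c$ depends only on $\lambda$ and $b_0$. Indeed, in the first case the left side is zero. In the second, the posterior of $T$ has density proportional to $e^{F/2}$ relative to its prior, and $I$ has prior mass at least $|I|e^{-cu}/2$ by Assumption~\ref{ass}.

\subsection{A lower bound for $T$}

The ratio $U/V$ in the next lemma plays the role of the function $h_n$ in \cite{KSVZ}.

\begin{lemma}\label{lem:under}
Fix $b_0>1$ and $\eta\in(0,1)$. Let $u_n\ge b_0$ be such that $m_n=m(u_n)\to\infty$ and $u_n(\log m_n)/\sqrt{m_n}\to0$. For each of the three procedures $\Pr(T<u_n-2/\log m_n)\to0$, uniformly over all $\mu_0$ for which $U\le(1-\eta)V$ on $(1,u_n]$.
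\end{lemma}

\begin{proof}
Let $t\in(1,u_n]$ and $m=m(t)\ge m_n$. By Lemma~\ref{lem:sums}, $U\le V\asymp m\log m$ and $|V'|\le2\sum w_i^2\log^2i\lesssim m\log^2m$. The same lemma and $|g_i'|\le g_i\log i$ give
\begin{align*}
\E_0\xi^2&=\sum_ig_i^2(2+4\theta_i^2)\le2\sum_iw_i^2\log^2i+4U\max_i(w_i\log i)\lesssim m\log^2m,\\
\E_0(\xi')^2&\le2\sum_iw_i^2\log^4i+4U\max_i(w_i\log^3i)\lesssim m\log^4m .
\end{align*}
Hence $\E_0|\xi/V|\lesssim m^{-1/2}$ and $\E_0|(\xi/V)'|\lesssim m^{-1/2}\log m$, and
\[
\E_0\sup_{(1,u_n]}\Bigl|\frac\xi V\Bigr|\le\E_0\Bigl|\frac\xi V(u_n)\Bigr|+\int_1^{u_n}\E_0\Bigl|\Bigl(\frac\xi V\Bigr)'\Bigr|\,dt
\lesssim\frac{u_n\log m_n}{\sqrt{m_n}}\to0 .
\]
So with high probability $F'\ge\eta V/2\gtrsim m_n\log m_n$ on $(1,u_n]$. On this event the first-root procedure has $T\ge u_n$. Furthermore, with $I=[u_n-1/\log m_n,u_n]$, we have $\min_IF-F(t)\gtrsim m_n$ for all $t\le u_n-2/\log m_n$. Since $u_n=o(m_n)$, inequality \eqref{eq:principle} gives the result for the other two procedures.
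\end{proof}

\subsection{An upper bound for the bias}

For $j\ge2$ define
\begin{equation}\label{eq:tj}
t_j=\frac{\log(nk_j^2)}{\log j},\qquad H_j=jt_j+G_j .
\end{equation}
Thus $j^{t_j}=nk_j^2$, and $m(t_j)=j$ if $t_j\ge1$.

\begin{lemma}\label{lem:bias}
Let $j=j_n\to\infty$ with $t_j\ge b_0>1$. For each of the three procedures, with high probability uniformly over $\mu_0\in\ell_2$,
\[
B(T)\lesssim B(t_j)+\frac{H_j}{nk_j^2}.
\]
The implied constant depends only on $C$ and $b_0$.
\end{lemma}

\begin{proof}
Write $u=t_j$. As $B$ is nondecreasing, we need only consider the event $T>u$. For $t$ in $I=[u-1/\log j,u]$, formula \eqref{eq:F} and Lemma~\ref{lem:H} give $F(u)-F(t)\le P(t)\lesssim H_j$. Apply \eqref{eq:principle} with $x=H_j\ge ju$. It follows that $F(u)-F(T)\lesssim H_j$ with high probability for the empirical and hierarchical procedures. For the first-root procedure, $T>u$ implies $F(T)\ge F(u)$.

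Let $\Delta_i=w_i(u)-w_i(T)\in[0,1]$, and note that $\Delta_1=0$. By \eqref{eq:F},
\[
\sum_i\Delta_iX_i^2=F(u)-F(T)+P(u)-P(T)\lesssim H_j .
\]
With high probability also $\sum_{i\le j}Z_i^2\le2j\le2H_j$. Since $\mu_{0,i}=\sigma_i(X_i-Z_i)$, we obtain
\[
\sum_{i\le j}\Delta_i^2\mu_{0,i}^2\le\frac{2C^2}{nk_j^2}\sum_{i\le j}(\Delta_iX_i^2+Z_i^2)\lesssim\frac{H_j}{nk_j^2}.
\]
For $i>j$ we have $v_i(u)\le C^2$, so $\sum_{i>j}\mu_{0,i}^2\le(1+C^2)^2B(u)$. Finally, $B(T)\le2B(u)+2\sum_i\Delta_i^2\mu_{0,i}^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sob}}\label{sec:sob}

Let $\|\mu_0\|_\beta\le R$. We prove \eqref{eq:up} and \eqref{eq:low}; the other assertions then follow from Lemma~\ref{lem:NK}.

\subsection{Bound for the stochastic term}\label{sec:stoch}

This subsection applies to all three procedures. Let $d=c_0/\log N$ for a constant $c_0$, let $1<t\le b-d$, and put $m=m(t)\ge N$. Lemma~\ref{lem:sums}(i) gives $w_i\lesssim1\wedge(m/i)$. Therefore, as soon as $d\le1$,
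\[
U(t)\le R^2\max_i\bigl(w_i^2i^{1-d}\log i\bigr)\lesssim m^{1-d}\log m\lesssim e^{-c_0}V(t),
\]
with constants free of $c_0$. Fix $c_0$ so large that $U\le V/2$. By Lemma~\ref{lem:under}, with high probability
\begin{equation}\label{eq:tminus}
T\ge t_-:=b-\frac{c_0+2}{\log N}.
\end{equation}
On this event $\|\zeta(T)\|^2\le2\Xi$, where $\Xi=\sum_i\sigma_i^2w_i(t_-)(Z_i^2+Z_i'^2)$. The coefficient $\sigma_i^2w_i(t_-)$ is at most $\sigma_i^2\le C^2N^{-b}$ for $i\le N$, and at most $i^{-t_-}=e^{c_0+2}N^{-b}(N/i)^{t_-}$ for $i>N$. So $\Xi$ has mean $O(N^{-2\beta})$ and variance $O(N^{-4\beta-1})$. By Chebyshev's inequality, with high probability
\begin{equation}\label{eq:Xi}
\|\zeta(T)\|^2\le2\Xi\lesssim N^{-2\beta}.
\end{equation}

\subsection{The upper bound}

For $t\ge b$, Lemma~\ref{lem:sums}(i) gives $1-w_i(t)\le C^2(i/m(t))^\beta$ for $i\le m(t)$. For $i>m(t)$ this inequality is trivial. Hence
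\begin{equation}\label{eq:Bt}
B(t)\le C^4R^2m(t)^{-2\beta},\qquad t\ge b .
\end{equation}
We apply Lemma~\ref{lem:bias} with $j=K$. Since $K\le N$ we have $t_K\ge b$, so $B(t_K)\lesssim K^{-2\beta}$. The definition of $K$ gives $G_K/(nk_K^2)\le K^{-2\beta}$. Because $t\mapsto tK^{-t}$ decreases on $[1,\infty)$ for $K\ge3$,
\[
\frac{Kt_K}{nk_K^2}=t_KK^{1-t_K}\le bK^{-2\beta}.
\]
Thus $B(T)\lesssim K^{-2\beta}$ with high probability. Together with \eqref{eq:dec} and \eqref{eq:Xi} this proves \eqref{eq:up}.

\subsection{The lower bound}

Let $j=K+1$. Take $\mu_{0,j}=\delta j^{-\beta}$ for a small constant $\delta\in(0,R]$, and $\mu_{0,i}=0$ for $i\ne j$. We show that with high probability
\begin{equation}\label{eq:claim}
v_j(T)\lesssim1 .
\end{equation}
This suffices, for then $(1-w_j(T))\mu_{0,j}\gtrsim j^{-\beta}$, whereas \eqref{eq:tminus} and $j\le N+1$ give
\[
|\zeta_j(T)|\le j^{-t_-/2}(|Z_j|+|Z_j'|)=O_P(j^{-\beta-1/2}).
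\]

For those $n$ with $j=N+1$ we have $nk_j^2<j^b$. Then $v_j(T)\le C^2j^{b-t_-}\lesssim1$ on the event \eqref{eq:tminus}.

For the remaining $n$ we have $j\le N$, so $t_j\ge b$. As $v_j(t_j)\le C^2$, it is enough to prove $\Pr(t_-\le T\le t_j)\to0$. On $[t_-,t_j]$ we have $m(t)\ge j$, and Lemma~\ref{lem:sums} gives $j\lesssim W\le c_1D$ for some $c_1\ge1$. Put $\eta=1/(6c_1)$. Choose points $t_j=s_0>s_1>\cdots>s_L=t_-$ with $W(s_l)=(1+\eta)^lW(s_0)$ for $l<L$ and $W(s_L)\le(1+\eta)W(s_{L-1})$. By Chebyshev's inequality,
\[
\sum_{l=0}^L\Pr\Bigl(\sum_{i\ge2}w_i(s_l)Z_i^2>(1+\eta)W(s_l)\Bigr)\le\sum_{l=0}^L\frac2{\eta^2W(s_l)}\lesssim\frac1j .
\]
By monotonicity of the $w_i$, with high probability
\[
\sum_{i\ge2}w_iZ_i^2\le(1+\eta)^2W\le W+D/2\qquad\text{throughout }[t_-,t_j].
\]
On this interval \eqref{eq:F} then gives
\[
F(t)\le X_j^2-D(t)/2\le2\theta_j^2+2Z_j^2-D(t_j)/2 .
\]
Since $j>K$, we have $\theta_j^2\le C^2\delta^2nk_j^2j^{-2\beta}\le C^2\delta^2(j+G_j)\le C^2\delta^2H_j$. By Lemma~\ref{lem:H}, $D(t_j)\gtrsim H_j$. Hence for small $\delta$ there is $c_2>0$ such that $F\le-c_2H_j$ on $[t_-,t_j]$ with high probability.

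On $I=[2\log n,1+2\log n]$, however,
\[
F\ge-P(2\log n)\ge-C^2n\sum_{i\ge2}i^{-2\log n}\to0,
\]
because $2\log2>1$. Apply \eqref{eq:principle} with $x=c_2H_j/2$. Its right side tends to zero, since $H_j/\log n\to\infty$ by Lemma~\ref{lem:H}. This proves \eqref{eq:claim}, and hence \eqref{eq:low}.

\section{Proof of Theorem~\ref{thm:root}}

By \eqref{eq:Xi} it suffices to bound $B(T)$, and by \eqref{eq:Bt} we may suppose that $T>b$. Put $\Delta_i=w_i(b)-w_i(T)$. Using $\mu_{0,i}=\sigma_i(X_i-Z_i)$ and $\Delta_i^2\le w_i(t_-)$, we find
\begin{equation}\label{eq:rootB}
B(T)\le2B(b)+4\Xi+4\sum_i\sigma_i^2\Delta_i^2X_i^2 .
\end{equation}
The first two terms are $O(N^{-2\beta})$ with high probability. We bound the third deterministically.

We have $\Delta_i^2\le w_i(b)^2-w_i(T)^2=2\int_b^Tw_ig_i\,dt$. By the definition of $\tilde\alpha_n$ the score is positive on $(1,T)$, so $\sum g_iX_i^2\le\sum w_i\log i$ there. As $g_1=0$,
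\begin{equation}\label{eq:rootint}
\sum_i\sigma_i^2\Delta_i^2X_i^2\le2\int_b^\infty\max_{i\ge2}\bigl(\sigma_i^2w_i(t)\bigr)\sum_iw_i(t)\log i\;dt .
\end{equation}
Let $x=m(t)\vee2$. Since $\sigma_i^2w_i\le\sigma_i^2\wedge i^{-t}$, the maximum in \eqref{eq:rootint} is at most $C^2x^{-t}$. It is nonincreasing in $t$, so it is also at most $C^2N^{-b}$. By Lemma~\ref{lem:sums}(ii) the integrand is thus bounded by a multiple of $(N^{-b}\wedge x^{-t})\,x\log x$.

Put $y=N^{b/t}\vee2$. If $x\le y$, then $N^{-b}\wedge x^{-t}\le y^{-t}$. If $x>y$, then
\[
x^{1-t}\log x\le y^{1-t}(y/x)^{2\beta}\bigl(\log y+\log(x/y)\bigr)\lesssim y^{1-t}\log y .
\]
In both cases the integrand is $O(y^{1-t}\log y)$. Let $t^*=b\log N/\log2$, and substitute $t=b\log N/\log y$ on $[b,t^*]$. This gives
\[
\int_b^\infty y^{1-t}\log y\,dt=bN^{-b}\log N\int_2^N\frac{dy}{\log y}+2N^{-b}\lesssim N^{-2\beta}.
\]
Inserting this in \eqref{eq:rootint} and \eqref{eq:rootB} completes the proof.

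\section{Proof of Theorem~\ref{thm:an}}\label{sec:an}

\subsection{Asymptotics near $\tau_n$}

Write $\tau=\tau_n$ and $J=J_n$. Taking logarithms in \eqref{eq:tau} shows that $\tau\to\infty$, $\log J\sim\tau\log\tau$ and $\tau^2\log\tau\sim\log n$. Hence
\[
\tau\sim\sqrt{2\log n/\log\log n},\qquad\log J\sim\sqrt{\tfrac12\log n\,\log\log n}.
\]
Since $r_n^2\asymp J^{1+2p}/n$, this proves \eqref{eq:rn}.

Put
\[
h=1/\log\tau,\qquad t(x)=\tau+xh,\qquad\Psi(t)=R^2\Bigl(\frac t{2e\gamma}\Bigr)^t=R^2\max_{z>0}z^te^{-2\gamma z}.
\]
Let $J(t)=n^{1/(t+2p)}$, so that $m(t)=\lfloor J(t)\rfloor$, and let $\Gamma=\tau J/h\sim J\log J$. For $|t-\tau|\le1$ the derivatives of $\log\Psi(t)$ and $-\log J(t)$ are both asymptotic to $\log\tau$. By \eqref{eq:tau}, for fixed $x$,
\begin{equation}\label{eq:local}
\Psi(t(x))\sim e^x\tau J,\qquad J(t(x))\sim e^{-x}J .
\end{equation}
Up to a factor $C^{\pm2}$, $v_i(t)$ equals $(J(t)/i)^{t+2p}$. Comparison with integrals therefore shows that, for $t=t(x)$ and fixed $q\ge0$,
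\begin{equation}\label{eq:cut}
\sum_i\bigl|w_i(t)-1_{i\le J(t)}\bigr|\Bigl(1\vee\frac i{J(t)}\Bigr)^q\lesssim1+J/\tau=o(J).
\end{equation}
The same holds with $w_i^2$ in place of $w_i$. In particular,
\begin{equation}\label{eq:V}
V(t(x))\sim\sum_iw_i(t(x))\log i\sim e^{-x}\Gamma .
\end{equation}
In the rest of the proof $\delta\in(0,1)$ is fixed.

\subsection{Location of $T$}\label{sec:loc}

Let $\|\mu_0\|_{A^\gamma}\le R$. The inequality $\log i\le i^h/(eh)$ and \eqref{eq:local} give, for $1<t\le t(-\delta)$,
\[
U(t)\le\frac1{eh}\sum_ii^{t(1-\delta)}\mu_{0,i}^2\le\frac{\Psi(t(1-\delta))}{eh}\sim e^{-\delta}\Gamma .
\]
On the same range $V(t)\ge V(t(-\delta))\sim e^\delta\Gamma$. So Lemma~\ref{lem:under} applies with $u_n=t(-\delta)$. As $1/\log J=o(h)$, with high probability
\begin{equation}\label{eq:Tlow}
T\ge t(-2\delta).
\end{equation}

Next let $j=\lfloor\tau/(2\gamma)\rfloor$, and let $\mu_0$ be any element of $\ell_2$ with $\mu_{0,j}=Re^{-\gamma j}$. We claim that with high probability
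\begin{equation}\label{eq:Tup}
T\le t(3\delta).
\end{equation}
Put $a(t)=j^t\mu_{0,j}^2$. The function $z\mapsto\tau\log z-2\gamma z$ has second derivative $O(1/\tau)$ near its maximizer $\tau/(2\gamma)$. Hence $a(\tau)\sim\Psi(\tau)=\tau J$, and so
\[
a(t(x))\sim e^x\tau J,\qquad a(\tau+2)\asymp\tau^3J .
\]
Because $\tau\log\tau=o(\log n)$, both $\theta_j$ and $v_j(\tau+2)$ tend to infinity. Uniformly in $t\le\tau+2$ we therefore have $w_j(t)\to1$ and
\[
(1-w_j(t))X_j^2=w_j(t)a(t)X_j^2/\theta_j^2=(1+o_P(1))a(t).
\]
In \eqref{eq:score} discard all terms $-g_iX_i^2$ with $i\ne j$. By \eqref{eq:V}, with high probability
\[
F'(t)\le\bigl(e^{-\delta}-e^\delta+o_P(1)\bigr)\Gamma\le-\delta\Gamma\qquad\text{for all }t\in[t(\delta),\tau+2].
\]
This proves \eqref{eq:Tup} for the first-root procedure.

For the other two let $s\in I=[t(\delta),t(2\delta)]$. If $t(3\delta)\le t\le\tau+2$, the last display gives $F(t)-F(s)\le-\delta^2\tau J$. If $t>\tau+2$, then by \eqref{eq:F}
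\[
F(t)-F(s)\le P(\tau)-\bigl(w_j(s)-w_j(\tau+2)\bigr)X_j^2=P(\tau)-(1+o_P(1))a(\tau+2).
\]
Here $P(\tau)\le J\log(1+C^2n)+C^2\sum_{i>J}(J/i)^\tau\lesssim J\log n=o(\tau^3J)$. Thus with high probability $F(t)\le\min_IF-J$ for all $t\ge t(3\delta)$, and \eqref{eq:principle} yields \eqref{eq:Tup}.

\subsection{Bound for the bias}

Let $\|\mu_0\|_{A^\gamma}\le R$, and now take $j=\lceil\log^3n\rceil$. Then $t_j=\log n/\log j-2p\to\infty$ and $G_j\le pj$, so $H_j\le j\log n$. For $i\le\sqrt j$ we have $1-w_i(t_j)\le C^2i^{t_j+2p}/n\le C^2n^{-1/2}$. Hence
\[
B(t_j)\le C^4R^2/n+R^2e^{-2\gamma\sqrt j}\lesssim1/n .
\]
By Lemma~\ref{lem:bias} and \eqref{eq:rn}, with high probability
\begin{equation}\label{eq:Ban}
B(T)\lesssim n^{-1}(\log n)^{4+6p}=o(r_n^2).
\end{equation}

\subsection{The stochastic term}

Write $\|\zeta(t)\|^2=S(t)+2S_1(t)$, where
\[
S=\sum_i\sigma_i^2(w_i^2Z_i^2+w_iZ_i'^2),\qquad S_1=\sum_i\sigma_i^2w_i^{3/2}Z_iZ_i' .
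\]
Given $(Y,T)$, the variable $S_1(T)$ is centered. On the event \eqref{eq:Tlow} its conditional variance is at most $\sum\sigma_i^4w_i(t(-2\delta))Z_i^2$. By \eqref{eq:cut} this has mean $O(J^{1+4p}/n^2)=O(r_n^4/J)$. So $S_1(T)=o_P(r_n^2)$, uniformly over the analytic ball.

For fixed $x\in[-3,3]$ the variance of $S(t(x))$ is likewise $O(r_n^4/J)$. By \eqref{eq:local} and \eqref{eq:cut}, its mean is
\[
2\sum_{i\le J(t(x))}\sigma_i^2+o(r_n^2)=r_n^2\bigl(1+O(|x|)+o(1)\bigr).
\]
The function $S$ is nonincreasing. Hence \eqref{eq:Tlow} implies that $\|\zeta(T)\|^2\le(1+c\delta)r_n^2$ with high probability over the analytic ball, where $c$ is free of $\delta$.

Consider the truth whose only nonzero coordinate is $\mu_{0,j}=Re^{-\gamma j}$, with $j=\lfloor\tau/(2\gamma)\rfloor$. It lies in the ball and satisfies \eqref{eq:Tup}, so for it also $\|\zeta(T)\|^2\ge(1-c\delta)r_n^2$ with high probability. As $\delta$ is arbitrary, the first two assertions of the theorem follow from \eqref{eq:dec} and \eqref{eq:Ban}.

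The fixed truth $\mu_{0,i}=Re^{-\gamma i}$ satisfies \eqref{eq:Tup} as well. By Anderson's inequality \cite{And}, a centered Gaussian law gives at least as much mass to a centered ball as to any of its translates. Applying this given $(Y,T)$, we find
\[
\Pr\bigl(\|\mu-\mu_0\|\le r_n/2,\ T\le t(3\delta)\bigr)\le\Pr\Bigl(\sum_i\sigma_i^2w_i(t(3\delta))Z_i'^2\le r_n^2/4\Bigr).
\]
The last sum equals $r_n^2(\frac12+O(\delta)+o_P(1))$, so the right side tends to zero for small $\delta$. This completes the proof.

\section{Auxiliary lemmas}\label{sec:aux}

Both lemmas are deterministic. Their implied constants depend only on $C$ and $b_0$.

\begin{lemma}\label{lem:sums}
Let $t>1$, $m=m(t)$, $\bar m=m\vee2$ and $q\in\{0,\ldots,4\}$.
\begin{enumerate}
\item[(i)] $v_i(t)\ge C^{-2}(m/i)^t$ for $i\le m$, and $v_i(t)\le C^2((m+1)/i)^t$ for $i>m$.
\item[(ii)] $\max_i(w_i\log^qi)\lesssim\log^q\bar m$ and $\sum_iw_i^2\log^qi\lesssim\bar m\log^q\bar m$. If $t\ge b_0>1$, then also $\sum_iw_i\log^qi\lesssim\bar m\log^q\bar m$.
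\item[(iii)] If $m\ge2$, then $V(t)\gtrsim m\log m$, $W(t)\gtrsim m$ and $D(t)\gtrsim m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\le m$ we have $nk_i^2\ge nk_m^2\ge m^t$, and for $i>m$ we have $nk_i^2\le nk_{m+1}^2<(m+1)^t$. This gives (i).

For (ii), use $w_i\le1$ for $i\le m$ and $w_i\le v_i$ for $i>m$. With $x=m+1\ge2$ and any fixed $s>1$,
\[
\max_{i\ge x}\,(x/i)\log^qi\lesssim\log^qx,\qquad\sum_{i\ge x}(x/i)^s\log^qi\lesssim x\log^qx .
\]
Take $s=2$ and $s=b_0$, respectively. Part (iii) holds because $v_i\ge C^{-2}$ for $2\le i\le m$.
\end{proof}

\begin{lemma}\label{lem:H}
Let $j=j_n\to\infty$ with $t_j\ge b_0>1$, where $t_j$ and $H_j$ are as in \eqref{eq:tj}. Then
\[
H_j/\log n\to\infty,\qquad P(t_j-1/\log j)\lesssim H_j\lesssim D(t_j).
\]
\end{lemma}

\begin{proof}
The numbers $x_i=nk_i^2i^{-t_j}=(k_i/k_j)^2(j/i)^{t_j}$ decrease from $x_1=n$ to $x_j=1$. Since $\log(j^j/j!)\sim j$, for large $n$
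\begin{equation}\label{eq:logx}
\sum_{i\le j}\log x_i=2G_j+t_j\log(j^j/j!)\in[H_j/2,\,2H_j].
\end{equation}
For fixed $l$ and $j\ge l^2$,
\[
\log x_l\ge\log(k_l/k_j)+\tfrac12t_j\log j=\tfrac12\log n+\log k_l .
\]
Thus $2H_j\ge l(\frac12\log n+\log k_l)$. As $l$ is arbitrary, $H_j/\log n\to\infty$.

Since $\phi(C^{-2}x)\gtrsim\log x$ for $x\ge1$, it follows that
\[
D(t_j)\gtrsim\sum_{2\le i\le j}\log x_i\ge H_j/2-\log n\gtrsim H_j .
\]

Finally let $t=t_j-1/\log j$, which exceeds $(1+b_0)/2$ for large $n$. For $i\le j$ we have $v_i(t)\le eC^2x_i$, so $\log(1+v_i(t))\le\log(1+eC^2)+\log x_i$. For $i>j$ we have $v_i(t)\le eC^2(j/i)^t$, and these terms sum to $O(j)$. By \eqref{eq:logx}, $P(t)\lesssim j+H_j\lesssim H_j$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS}
{\sc Agapiou, S., and Savva, A.}
Adaptive inference over Besov spaces in the white noise model using $p$-exponential priors.
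arXiv:2209.06045.

\bibitem{ASZ}
{\sc Agapiou, S., Stuart, A.~M., and Zhang, Y.-X.}
Bayesian posterior contraction rates for linear severely ill-posed inverse problems.
{\em J. Inverse Ill-Posed Probl. 22} (2014), 297--321.

\bibitem{And}
{\sc Anderson, T.~W.}
The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities.
{\em Proc. Amer. Math. Soc. 6} (1955), 170--176.

\bibitem{Cav}
{\sc Cavalier, L.}
Nonparametric statistical inverse problems.
{\em Inverse Problems 24} (2008), 034004.

\bibitem{GS}
{\sc Giordano, M., and Szab\'o, B.}
On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems.
arXiv:2612.42746.

\bibitem{GVY}
{\sc Gugushvili, S., van der Vaart, A.~W., and Yan, D.}
Bayesian linear inverse problems in regularity scales.
arXiv:1802.08992.

\bibitem{JPG}
{\sc Jia, J., Peng, J., and Gao, J.}
Posterior contraction for empirical Bayesian approach to inverse problems under non-diagonal assumption.
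arXiv:1810.02221.

\bibitem{JSS}
{\sc Johannes, J., Simoni, A., and Schenk, R.}
Adaptive Bayesian estimation in indirect Gaussian sequence space models.
arXiv:1502.00184.

\bibitem{KS}
{\sc Knapik, B.~T., and Salomond, J.-B.}
A general approach to posterior contraction in nonparametric inverse problems.
{\em Bernoulli 24} (2018), 2091--2121.

\bibitem{KSVZ}
{\sc Knapik, B.~T., Szab\'o, B.~T., van der Vaart, A.~W., and van Zanten, J.~H.}
Bayes procedures for adaptive inference in inverse problems for the white noise model.
{\em Probab. Theory Related Fields 164} (2016), 771--813. arXiv:1209.3628.

\bibitem{KVZ}
{\sc Knapik, B.~T., van der Vaart, A.~W., and van Zanten, J.~H.}
Bayesian inverse problems with Gaussian priors.
{\em Ann. Statist. 39} (2011), 2626--2657.

\bibitem{KVZheat}
{\sc Knapik, B.~T., van der Vaart, A.~W., and van Zanten, J.~H.}
Bayesian recovery of the initial condition for the heat equation.
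{\em Comm. Statist. Theory Methods 42} (2013), 1294--1313.

\bibitem{Lep}
{\sc Lepski, O.~V.}
On a problem of adaptive estimation in Gaussian white noise.
{\em Theory Probab. Appl. 35} (1990), 454--466.

\bibitem{Ray}
{\sc Ray, K.}
Bayesian inverse problems with non-conjugate priors.
{\em Electron. J. Stat. 7} (2013), 2516--2549.

\bibitem{RS}
{\sc Rousseau, J., and Szab\'o, B.}
Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator.
{\em Ann. Statist. 45} (2017), 833--865.

\bibitem{SVZ}
{\sc Szab\'o, B., van der Vaart, A.~W., and van Zanten, J.~H.}
Frequentist coverage of adaptive nonparametric Bayesian credible sets.
{\em Ann. Statist. 43} (2015), 1391--1428.

\end{thebibliography}

\end{document}
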